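# On Optimal Isometry Conditions for Hard Thresholding with Approximate Projections

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much restricted isometry is needed for structured sparse recovery when the projection onto the model is only approximate. Suppose that the projection captures a fraction $c$ of the best possible energy. We give a thresholding method with memory that robustly recovers every signal in every support model, provided that
$$\frac{1+\delta_{tK}}{1-\delta_{tK}}<c\,\frac{t^t}{(t-1)^{t-1}}$$
for some integer $t\ge2$. It reaches relative accuracy $\epsilon$ with $\mathcal O(\log(1/\epsilon))$ matrix-vector products and $\mathcal O(\log^2(1/\epsilon))$ approximate projections, regardless of the dimensions. The condition is optimal for every $c\in(0,1]$ and every $t\ge 2/c$. Beyond it, any method that accesses the model through projections needs superpolynomially many of them, even if it knows the entire matrix.

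**Keywords:** hard thresholding, model-based compressive sensing, approximate projections, restricted isometry, oracle complexity.

## 1. INTRODUCTION

Let $\mathcal M$ be a family of subsets of $\{1,\dots,N\}$, each of size at most $K$, that is closed under taking subsets. Let $\Sigma_K$ be the set of vectors whose support lies in $\mathcal M$. We wish to estimate $x^*\in\Sigma_K$ from
$$u=Ax^*+n,\tag{1}$$
where $A\in\mathbb R^{M\times N}$ is known and $n$ is arbitrary noise.

Hard thresholding methods alternate gradient steps on $\|u-Ax\|^2$ with projections onto $\Sigma_K$. Their analysis rests on the restricted isometry property (RIP). For an integer $t\geq2$, let $\delta_{tK}$ be the smallest constant such that
$$(1-\delta_{tK})\|x\|^2\le\|Ax\|^2\le(1+\delta_{tK})\|x\|^2\tag{2}$$
whenever $x$ is supported on a union of $t$ members of $\mathcal M$.

Cevher [1] proves linear convergence, up to an error $\mathcal O(\|n\|)$, for three accelerated methods with exact projections. His memoryless method requires $8\delta_{2K}+\delta_{3K}<1$. His 1-memory and ∞-memory methods require $72\delta_{3K}+\delta_{4K}<1$ and $128\delta_{2K}+\delta_{3K}<1$, respectively.

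Weaker conditions are known for other hard thresholding methods. For plain sparsity, they include $\delta_{2K}<1/3$ [2], $\delta_{3K}<1/\sqrt3$ [3], and $\delta_{3K}<(\sqrt5-1)/2\approx0.618$ [4]. The guarantees for the heavy-ball and scaled-gradient variants [5, 6] do not exceed the last constant. General models are treated in [7–9]. On the convex side, $\ell_1$-minimization succeeds when $\delta_{tK}<\sqrt{1-1/t}$ [10], but this requires (2) for *all* $tK$-sparse vectors.

For many models, exact projection is intractable. It is NP-hard for unions of overlapping groups, for instance [11]. We therefore assume only a *head approximation of accuracy* $c\in(0,1]$. Given weights $w\in\mathbb R_+^N$, it returns a set $\mathsf H(w)\in\mathcal M$ with
$$w(\mathsf H(w))\ge c\max_{S\in\mathcal M}w(S),\qquad w(S)=\sum_{j\in S}w_j.\tag{3}$$
Exact projection of $y$ corresponds to $c=1$ and $w_j=y_j^2$.

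Hegde, Indyk and Schmidt [12] introduced this setting. Their methods also use a tail approximation, which controls the energy left outside the selected set. They need a small isometry constant, and they compensate for an inaccurate head approximation by raising the order of the RIP. For overlapping groups, Jain, Rao and Dhillon [13] use greedy projections at an enlarged sparsity level. These works do not identify the best possible relation between $c$, $t$ and $\delta_{tK}$.

**Contributions:** Define
$$\alpha(t,c)=\max_{0\le q\le1}q(1-cq)^{t-1}=
\begin{cases}\dfrac{(t-1)^{t-1}}{c\,t^t},&ct\ge1,\\[2mm](1-c)^{t-1},&ct<1,\end{cases}
\qquad \delta^*(t,c)=\frac{1-\alpha(t,c)}{1+\alpha(t,c)}.\tag{4}$$
The first branch is an upper bound on $\alpha(t,c)$ in both cases.

We give an ∞-memory method that succeeds on every model whenever $\delta_{tK}<\delta^*(t,c)$, using (3) alone (Proposition 2). We then show that, for $ct\ge2$, no method with polynomially many projections tolerates a larger constant (Proposition 3). This lower bound allows randomization, unlimited computation with $A$, and a tail approximation of the same accuracy.

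For overlapping groups, the result gives polynomial-time recovery under $\delta_{3K}\le0.62$. This already exceeds the constant $0.618$ quoted above for exact projections.

## 2. PRELIMINARIES

**Notation:** Products, inequalities and scalar functions of vectors act coordinatewise. We write $1_S$ for the indicator of $S$, $\bar S$ for its complement, and $y_S=1_Sy$. For $q\ge0$, let $\|y\|_q^2=\sum_jq_jy_j^2$. The norm without a subscript is Euclidean, and $S^*=\operatorname{supp}(x^*)$.

In Sections 2–4, we fix $\delta$ with $\delta_{tK}\le\delta<\delta^*(t,c)$. By continuity, we can also fix $c_0\in(0,c)$ such that
$$\alpha(t,c_0)<\frac{1-\delta}{1+\delta}.\tag{5}$$
We set $c_1=(c_0+c)/2$.

**Masks:** We replace supports with fractional masks from the set
$$\mathcal Q=\{q\in[0,1]^N:\ c_0q\le\mathbb E\,1_S\text{ for some random }S\in\mathcal M\}.$$
This set is convex, and it contains $0$ and $1_{S^*}$. Masks can be dense, but $A$ remains bounded on them.

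**PROPERTY 1 (MASKED BOUNDS).** *For all $q\in\mathcal Q$, $r\in\mathbb R^M$ and $y\in\mathbb R^N$,*
$$\|A^Tr\|_q^2\le\frac2{c_0}\|r\|^2,\qquad\|A(qy)\|^2\le\frac2{c_0}\|y\|_q^2.$$

Indeed, (2) gives $\|(A^Tr)_S\|^2\le2\|r\|^2$ for $S\in\mathcal M$. Averaging over $S$ gives the first inequality. It bounds the operator norm of $A\operatorname{diag}(\sqrt q)$, which gives the second.

**Distance mapping:** The next lemma bounds the error of a masked vector by its energy outside $S^*$ and its measurement error. It is the only place where our recovery analysis uses the value of the threshold.

**LEMMA 2.1 (MASKED DISTANCE MAPPING).** *There are $\gamma\in(0,1)$ and $\mu>1$, depending only on $t,c_0,\delta$, such that for all $q\in\mathcal Q$ and $z\in\mathbb R^N$, the error $e=qz-x^*$ satisfies*
$$\|e\|^2\le(1-\gamma)\|z_{\bar S^*}\|_q^2+(\mu-1)\|Ae\|^2.\tag{6}$$

The proof, like all remaining proofs, is in the Appendix. It represents a dense vector as the mean of random sparse vectors, as in Maurey's empirical method and the work of Cai and Zhang [10]. Quadratic expressions with weights from a convex set also underlie the structured penalties of [14].

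## 3. PROJECTION VIA BOOSTING

**Motivation:** One call to (3) can miss a constant fraction of the signal, however good the current estimate is. Taking the union of several answers reduces this loss [12], but it raises the order of the RIP. An *average* of answers does not raise the order, because Lemma 2.1 applies to every mask in $\mathcal Q$.

Using rescaled averages of approximate solutions to compete with an exact solution is an idea from metarounding and online optimization [15–17]. Here we need masks bounded by one, an exponentially small loss, and warm starts.

**Main idea:** We maintain a running average $p$ of the returned sets and reduce the weight of coordinates that are already well covered. For $L\ge1/c_0$, let
$$\psi(s)=1-\frac{\ln(1+e^{L(c_0-s)})}{\ln(1+e^{Lc_0})},\qquad
\sigma=\frac{\ln(c/c_1)}{2L},\qquad \eta=e^{-L(c_1-c_0)}.$$
The function $\psi$ is a smooth version of $\min\{1,s/c_0\}$. Given weights $W\ge0$, one boosting step is
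$$p\leftarrow(1-\sigma)p+\sigma1_{\mathsf H(W\psi'(p))}.\tag{7}$$

**PROPOSITION 1.** *Let $p\in\operatorname{conv}\{1_S:S\in\mathcal M\}$, and let $p^+$ be the result of $R$ steps of (7). Then $\psi(p^+)\in\mathcal Q$, and*
$$W(S^*)-\langle W,\psi(p^+)\rangle\le\eta W(S^*)+(1-\sigma)^R\sum_{j\in S^*}W_j\bigl(1-\psi(p_j)\bigr).\tag{8}$$

## 4. RECOVERY VIA ∞-MEMORY

**Motivation:** The methods in [1] measure progress by the error of a thresholded vector, and their analysis pays a constant factor at each projection. We instead keep a dense vector $z$ of candidate values and measure its error only on $S^*$. The projection then serves only to produce a direction that reduces this error.

**Main idea:** The estimate is $x=qz$. The mask $q$ averages past projections at rate $\tau$, and $z$ averages past gradient steps at the slower rate $\tau^2$. With $g=\mu A^T(u-Ax)$, the natural score for selecting coordinates turns out to be $2zg-(1-q)z^2$; see identity (16).

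We add a small proximal term to this score, as in the block Frank–Wolfe method [18]. Keeping dense values behind a mask and decaying the masked entries also appears in network pruning [19].

> **Algorithm 1** Masked thresholding with ∞-memory
>
> **Input:** $u$, $A$, $\mathsf H$, and parameters $c,c_0,\mu,\tau,L$.
>
> Set $z=q=p=0$ and $R=\lceil\sigma^{-1}\ln(1/\tau)\rceil$. For $i=0,1,2,\dots$:
>
> 1. Set $x_i=qz$ and $g=\mu A^T(u-Ax_i)$.
> 2. Set $b=2zg-(1-q)z^2+\sqrt\tau\,(2q-1)z^2$.
> 3. Apply (7) to the current $p$ a total of $R$ times, with $W=\max\{b,0\}$.
> 4. Set $v=\psi(p)1_{\{b>0\}}$.
> 5. Update $q\leftarrow q+\tau(v-q)$ and $z\leftarrow z+\tau^2(x_i+g-z)$.

**PROPOSITION 2 (RECOVERY).** *Let $t\ge2$, $c\in(0,1]$ and $\delta<\delta^*(t,c)$. There are parameters $c_0,\mu,\tau$ and constants $\rho\in(0,1)$, $C$ and $L_0$, all depending only on $t,c,\delta$, with the following property.*

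*For every model, every oracle satisfying (3), every $A$ with $\delta_{tK}\le\delta$, every observation (1), and every $L\ge L_0$, Algorithm 1 satisfies*
$$\|x_i-x^*\|\le C(\rho^i+\rho^L)\|x^*\|+C\|n\|\qquad(i\ge0).\tag{9}$$
*Each iteration applies $A$ and $A^T$ once, calls $\mathsf H$ at most $CL$ times, and uses $\mathcal O(LN)$ further operations.*

Taking $i$ and $L$ proportional to $\log(1/\epsilon)$ gives error $\epsilon\|x^*\|+C\|n\|$, at the cost stated in the abstract.

**REMARK 1.** The proof uses (3) only in the form $w(\mathsf H(w))\ge c\,w(S^*)$. It therefore covers the oracles of [12] that return sets from a larger model, with the RIP taken over that model.

**REMARK 2.** When $c=1$, steps 3–4 can be replaced with $v=1_{\mathsf H(W)}1_{\{b>0\}}$. Each iteration then uses one projection, and (9) holds without the term $\rho^L$.

## 5. OPTIMALITY VIA A HIDDEN SUPPORT

**Motivation:** The form of (4) suggests a hard instance. Suppose that $x^*=1_{S^*}$, where $S^*$ has density $q$, and that $x^*-q\mathbf 1$ lies in the kernel of $A$. A fraction $q$ of the energy of this kernel vector lies outside $S^*$.

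An oracle can try to conceal $S^*$ by returning unrelated sets of density about $cq$. The union of $S^*$ and $t-1$ such sets misses a fraction $q(1-cq)^{t-1}$ of the energy. This is the quantity maximized in (4).

**Main idea:** A method that knows $A$ can inspect its kernel. We therefore place superpolynomially many candidate signals in one kernel, while keeping every kernel vector spread out. The construction uses tensor powers of a code defined by line sums in a finite plane.

We also give the method a stronger oracle, which satisfies the tail guarantee
$$w\bigl(\overline{\mathsf H(w)}\bigr)\le c^{-1}\min_{S\in\mathcal M}w(\bar S)\tag{10}$$
in addition to (3).

**PROPOSITION 3 (OPTIMALITY).** *Let $c\in(0,1]$, $t\ge2/c$ and $\delta^*(t,c)<\delta<1$. There is $a>0$ such that the following holds for infinitely many $N$.*

*There are a fixed pair $(A,u)$ and a random triple $(\mathcal M,x^*,\mathsf H)$ that always satisfies $0\ne x^*\in\Sigma_K$, $u=Ax^*$, $\delta_{tK}\le\delta$, (3) and (10). Every randomized method that knows $(A,u)$ and calls $\mathsf H$ at most*
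$$\exp\bigl(\exp(a\sqrt{\ln N})\bigr)$$
*times returns an estimate $\hat x$ with $\|\hat x-x^*\|\ge\frac{\sqrt c}{4}\|x^*\|$, with probability $1-o(1)$.*

## 6. COMPARISONS

**Thresholds:** Table 1 lists some values of (4).

*Table 1. Rounded values of $\delta^*(t,c)$. Bold entries are optimal by Proposition 3.*

| Accuracy $c$ | $t=2$ | $t=3$ | $t=4$ | $t=8$ |
|---|---|---|---|---|
| $1/4$ | 0.143 | 0.280 | 0.407 | **0.672** |
| $1/2$ | 0.333 | 0.543 | **0.652** | **0.821** |
| $1-1/e$ | 0.433 | 0.620 | **0.714** | **0.856** |
| $1$ | **0.600** | **0.742** | **0.809** | **0.906** |

Since $t^t/(t-1)^{t-1}>e(t-1)$, the simpler condition $(1+\delta_{tK})/(1-\delta_{tK})\le ec(t-1)$ always suffices. Proposition 3 shows that the factor $ec$ cannot be increased as $t\to\infty$.

**Overlapping groups:** Let $\mathcal M$ consist of the sets covered by $k$ groups from a given list. Projection is then weighted maximum coverage, and the greedy algorithm satisfies (3) with $c=1-1/e$ [20]. Proposition 2 thus gives polynomial-time recovery whenever the isometry constant over unions of $3k$ groups is at most $0.62$. The groups may overlap arbitrarily, and the RIP order does not depend on the target accuracy.

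**Caveats:** Proposition 3 concerns methods that access an arbitrary model through projections. Methods for a specific model can do better, as $\ell_1$-minimization does for plain sparsity [10].

For $c<1$, Algorithm 1 uses $\mathcal O(\log(1/\epsilon))$ oracle calls per iteration, whereas [12] uses a constant number under stronger assumptions. Our estimates need not lie in $\Sigma_K$. We have not optimized $\rho$ and $C$, and we make no claim about empirical speed.

## 7. CONCLUSIONS

For $ct\ge2$, an approximate projection costs exactly a factor $c$ in the tolerable restricted condition number. Below the threshold, a method with three vectors of memory has a dimension-free recovery guarantee. Above it, full knowledge of the matrix and a tail approximation of the same accuracy do not permit recovery with polynomially many projections.

The boundary case $\delta_{tK}=\delta^*(t,c)$ remains open. So does the optimal constant for $ct<2$, where we prove only sufficiency.

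## APPENDIX A. PROOFS OF KEY RESULTS

Symbols introduced within a proof are local to that proof.

### Proof of Lemma 2.1

Put $m=t-1$, $\alpha=\alpha(t,c_0)$, $\lambda=1-\alpha$ and $\tilde A=A/\sqrt{1+\delta}$. By (5), the number $\beta=\frac{1-\delta}{1+\delta}-\alpha$ is positive. On unions of $t$ model supports,
$$(\alpha+\beta)\|x\|^2\le\|\tilde Ax\|^2\le\|x\|^2.$$

*Step 1: a scalar inequality.* Define
$$q_0=\min\{1,1/(c_0t)\},\quad r_0=1-c_0q_0,\quad s_0=r_0^m,\quad \xi=s_0-\alpha,\quad\nu=\lambda-2\xi.$$
Then $\alpha=q_0s_0$, $\xi\ge0$, $s_0+\nu=1-\xi$ and $\xi+\nu=1-s_0$. Also, $\nu=1+\alpha-2s_0$ lies in $(0,1]$, because either $s_0=(1-1/t)^{t-1}\le1/2$ or $s_0=\alpha<1$.

We claim that for every scalar $q\in(0,1]$, with $s=(1-c_0q)^m$,
$$\frac{(1-\xi)^2s}{s+\nu}\le\alpha\Bigl(s+\frac{1-s}{q}\Bigr).\tag{11}$$
With $r=1-c_0q$, the claim says that
$$\phi(r):=(1+\nu r^{-m})\Bigl(r^m+c_0\sum_{j=0}^{m-1}r^j\Bigr)\ge\frac{(1-\xi)^2}{\alpha}.$$
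The function $\phi$ is a nonnegative combination of integer powers of $r$, so it is convex on $r>0$. At $r_0$, its two factors equal $(1-\xi)/s_0$ and $(1-\xi)/q_0$, so equality holds there. Moreover,
$$\frac{\phi'(r_0)}{\phi(r_0)}=\frac1{1-\xi}\Bigl(-\frac{m\nu}{r_0}-\frac{m\xi}{r_0}+\frac{1-s_0}{c_0q_0}\Bigr)=\frac{(1-s_0)(1-tc_0q_0)}{(1-\xi)c_0q_0r_0}.$$
This vanishes if $c_0t\ge1$. Otherwise it is positive, and $r_0$ is the left endpoint of the range of $r$. In both cases $r_0$ minimizes $\phi$ on that range, which proves (11).

*Step 2: a random support.* Now let $q\in\mathcal Q$. By deleting elements at random, we obtain a random $S\in\mathcal M$ with $\mathbb E1_S=c_0q$. Let $T$ be the union of independent copies $S_1,\dots,S_m$. Set $s=(1-c_0q)^m$ and $p=1-s=\mathbb E1_T$.

Write $e=h+y$, where $h=e_{S^*}$ and $y=(qz)_{\bar S^*}$. All sums below run over $\operatorname{supp}(y)$, where $p$ and $q$ are positive. For $b$ supported there, define
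$$\hat b=b1_T/p,\qquad P(b)=\mathbb E\|\hat b\|^2=\sum b^2/p,\qquad B(b)=\mathbb E\|\tilde A(\hat b-b)\|^2.$$
Then $\mathbb E\hat b=b$, and $B$ is a positive semidefinite quadratic form. We claim that
$$B(b)\le\mathbb E\|\hat b-b\|^2=\sum b^2s/p.\tag{12}$$

To see this, reveal $S_1,\dots,S_m$ in order. The $j$-th martingale increment of $\hat b$ has the form $d(1_{S_j}-c_0q)$, where the vector $d$ depends only on the earlier sets. Condition on those sets, and let $S'$ be an independent copy of $S_j$. The upper RIP bound on $S_j\cup S'$ gives
$$\mathbb E\|\tilde A(d(1_{S_j}-c_0q))\|^2=\tfrac12\mathbb E\|\tilde A(d(1_{S_j}-1_{S'}))\|^2\le\mathbb E\|d(1_{S_j}-c_0q)\|^2.$$
Summing over the orthogonal increments proves (12).

*Step 3: comparing the two RIP bounds.* Let $Y=\|h\|^2+P(b)$. Apply the lower bound to $h+\hat b$ and the upper bound to $\alpha h+\hat b-\lambda\hat y$. Both vectors are supported on $S^*\cup T$. Taking expectations,
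$$\begin{aligned}
(\alpha+\beta)Y&\le\|\tilde A(h+b)\|^2+B(b),\\
\|\tilde A(h+b-\lambda e)\|^2+B(b-\lambda y)&\le\alpha^2\|h\|^2+P(b-\lambda y).
\end{aligned}$$
The upper bound and Jensen's inequality also give $\|\tilde A(h+b)\|^2\le Y$. Hence
$$\|\tilde A(h+b)\|^2-\|\tilde A(h+b-\lambda e)\|^2\le\frac\beta2Y+\frac2\beta\|\tilde Ae\|^2.$$
Because $\lambda=2\xi+\nu$, expanding the quadratic form gives
$$B(b)-B(b-\lambda y)=\frac\lambda\nu\bigl[B(b-\xi y)-B(b-(\xi+\nu)y)\bigr]\le\frac\lambda\nu B(b-\xi y).$$
We combine these four inequalities with (12) and the identity $(b-\lambda y)^2-\alpha b^2=\lambda(b-y)^2-\alpha\lambda y^2$. The result is
$$\alpha\lambda\|h\|^2+\frac\beta2Y\le\lambda\sum\frac1p\Bigl[(b-y)^2+\frac s\nu(b-\xi y)^2-\alpha y^2\Bigr]+\frac2\beta\|\tilde Ae\|^2.\tag{13}$$

Choose $b=y(\nu+s\xi)/(\nu+s)$. By (11), the bracket in (13) becomes
$$y^2\Bigl[\frac{(1-\xi)^2s}{s+\nu}-\alpha\Bigr]\le\alpha p\,y^2\Bigl(\frac1q-1\Bigr).$$
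Furthermore, $|b|\ge\nu|y|/2$, so $Y\ge\nu^2\|e\|^2/4$. Since $\sum y^2/q=\|z_{\bar S^*}\|_q^2$, we conclude that
$$\Bigl(\alpha\lambda+\frac{\beta\nu^2}8\Bigr)\|e\|^2\le\alpha\lambda\|z_{\bar S^*}\|_q^2+\frac2\beta\|Ae\|^2.$$
Dividing by the coefficient on the left gives (6). □

### Proof of Proposition 1

The function $\psi$ is increasing and concave, with $\psi(0)=0$. Its formula gives, for $s\ge0$,
$$\psi(s)\le\min\{1,s/c_0\},\qquad |(\ln\psi')'(s)|\le L,\qquad\psi(c_1)\ge1-\eta.$$
Since $1<c/c_1<2$ and $L\ge1$, we have $0<\sigma\le\sigma e^{L\sigma}<1$. Thus (7) keeps $p$ in the convex hull, and $\psi(p^+)\in\mathcal Q$.

Consider one step, with $\omega=W\psi'(p)$ and $S=\mathsf H(\omega)$. Each coordinate of $p$ moves by at most $\sigma$, so $\psi'$ changes by a factor of at most $e^{L\sigma}$ along the step. Therefore $\langle W,\psi(p)\rangle$ changes by at least
$$\sigma\bigl(e^{-L\sigma}\omega(S)-e^{L\sigma}\langle\omega,p\rangle\bigr)\ge\sigma e^{L\sigma}\langle\omega,c_11_{S^*}-p\rangle.$$
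Here we used (3) and $ce^{-2L\sigma}=c_1$.

By concavity, the last inner product is at least
$$G(p):=\psi(c_1)W(S^*)-\langle W,\psi(p)\rangle.$$
Hence one step replaces $G$ with a value of at most $(1-\sigma e^{L\sigma})G$. It follows that
$$G(p^+)\le(1-\sigma)^R\max\{G(p),0\}\le(1-\sigma)^R\sum_{j\in S^*}W_j(1-\psi(p_j)).$$
Together with $\psi(c_1)\ge1-\eta$, this proves (8). □

### Proof of Proposition 2

Take $\gamma$ and $\mu$ from Lemma 2.1. Constants in $\mathcal O(\cdot)$ depend only on $t,c,\delta$, and in particular not on $\tau\in(0,1)$ or $L$. We choose $\tau$ at the end, and then choose $L_0\ge1/c_0$ so that $\eta\le\tau$ for $L\geq L_0$.

By Proposition 1 and convexity, $v$ and $q$ always lie in $\mathcal Q$. Consider one iteration, write $x=x_i$, and mark updated quantities with $+$. Define
$$e=x-x^*,\qquad\zeta=z_{S^*}-x^*,\qquad d=x+g-z,\qquad w=2zg-(1-q)z^2,$$
$$E=\|\zeta\|^2+\|z_{\bar S^*}\|_q^2+\|Ae\|^2+\|n\|^2,$$
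$$P=\|z-x\|_v^2+\|x\|_{1-v}^2,\qquad D=\|x^*\|_{1-\psi(p)}^2.$$

*Step 1: size estimates.* We have $z_{S^*}-x=\zeta-e$. Lemma 2.1 and Property 1 therefore give, for every $q'\in\mathcal Q$,
$$\|e\|^2+\|u-Ax\|^2+\|g\|_{q'}^2+\|z_{S^*}-x\|^2+\|d_{S^*}\|^2=\mathcal O(E).\tag{14}$$
We also have
$$\|vz-x\|^2\le P,\qquad\|z_{\bar S^*}\|_v^2\le2P+2\|e\|^2,\qquad\|A(vz-x)\|^2=\mathcal O(E+P).\tag{15}$$
The first bound is coordinatewise convexity. The second holds because $x=e$ outside $S^*$. The third follows from Property 1 and the decomposition $vz-x=(vz-x^*)_{S^*}+vz_{\bar S^*}-e$.

*Step 2: the values.* The key identity is
$$2\langle\zeta,d\rangle=\langle w,1_{S^*}-q\rangle+2\langle e,g\rangle+\|e\|^2-\|z_{\bar S^*}\|_q^2-\|\zeta\|^2.\tag{16}$$
The terms containing $g$ agree because $\zeta=z(1_{S^*}-q)+e$. On a coordinate of $S^*$, the remaining terms read $-2\zeta(\zeta-e)=-(\zeta-e)^2+e^2-\zeta^2$. Outside $S^*$, they read $0=q(1-q)z^2+q^2z^2-qz^2$.

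Now $2\langle e,g\rangle\le\mu\|n\|^2-\mu\|Ae\|^2$ and $\zeta^+=\zeta+\tau^2d_{S^*}$. Substituting (6) into (16), we obtain
$$\|\zeta^+\|^2-\|\zeta\|^2\le\tau^2\Bigl[\langle w,1_{S^*}-q\rangle-\gamma E+\mathcal O(\tau^2E+\|n\|^2)\Bigr].\tag{17}$$

*Step 3: the mask.* Define
$$\Psi(z,q)=\mu\|u-A(qz)\|^2+\|z_{\bar S^*}\|_{q-q^2/2}^2-\tfrac12\|((1-q)z)_{S^*}\|^2.$$
Then $|\Psi|=\mathcal O(E)$ and $\nabla_q\Psi=-w$. The last two terms are concave in $q$, so (15) yields
$$\Psi(z,q^+)\le\Psi(z,q)-\tau\langle w,v-q\rangle+\mathcal O(\tau^2(E+P)).$$

As a function of $z$, $\Psi(z,q^+)$ is a signed sum of three squared norms of affine maps. By (14) and (15), each squared norm is $\mathcal O(E+P)$ at the current $z$. The same bound holds for the linear part of each map applied to $d$. Indeed, $|d|\le|g|+|z|$ gives
$$\|d\|_{q^+}^2\le\|d_{S^*}\|^2+2\|g\|_{q^+}^2+2\|z_{\bar S^*}\|_{q^+}^2=\mathcal O(E+P),$$
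and Property 1 then bounds $\|A(q^+d)\|^2$. Moving $z$ by $\tau^2d$ thus changes $\Psi$ by $\mathcal O(\tau^2(E+P))$. Hence
$$\tau(\Psi^+-\Psi)\le\tau^2\Bigl[-\langle w,v-q\rangle+\mathcal O(\tau(E+P))\Bigr].\tag{18}$$

We also need a lower bound on $\Psi$. By (6),
$$\begin{aligned}\|((1-q)z)_{S^*}\|^2&\le(1+\gamma)\|e\|^2+\mathcal O(\|\zeta\|^2)\\&\le(1-\gamma^2)\|z_{\bar S^*}\|_q^2+2(\mu-1)\|Ae\|^2+\mathcal O(\|\zeta\|^2).\end{aligned}$$
Moreover, $q-q^2/2\ge q/2$ and $\mu\|u-Ax\|^2\ge(\mu-\frac12)\|Ae\|^2-2\mu^2\|n\|^2$. Consequently,
$$\Psi\ge\tfrac12\gamma^2E-\mathcal O(\|\zeta\|^2+\|n\|^2).\tag{19}$$

*Step 4: the projection.* On $S^*$, we have $W\le2z^2+g^2\le4(x^*)^2+4\zeta^2+g^2$. Since $(1-\sigma)^R\le\tau$ and $\eta\le\tau$, Proposition 1 gives
$$\langle b,1_{S^*}-v\rangle\le W(S^*)-\langle W,\psi(p^+)\rangle\le4\eta\|x^*\|^2+4\tau D+\mathcal O(\tau E).\tag{20}$$
Next, $P=\|x\|^2+\langle(1-2q)z^2,v\rangle$. With $1_{S^*}$ in place of $v$, this expression equals $\|z_{S^*}-x\|^2$. The definition of $b$ therefore gives
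$$\langle w,1_{S^*}-v\rangle=\langle b,1_{S^*}-v\rangle+\sqrt\tau\bigl(\|z_{S^*}-x\|^2-P\bigr).\tag{21}$$
Finally, $v\le\psi(p^+)$ implies
$$D^+\le\|x^*\|_{1-v}^2\le2P+2\|e\|^2.\tag{22}$$

*Step 5: contraction.* Let $\Lambda=\|\zeta\|^2+\tau\Psi+8\tau^3D$. Adding (17) and (18) and using (20)–(22), we find
$$\Lambda^+-\Lambda\le-4\tau^3D+\tau^2\Bigl[-\gamma E-\sqrt\tau P+\mathcal O\bigl(\sqrt\tau E+\tau P+\|n\|^2+\eta\|x^*\|^2\bigr)\Bigr].$$
Fix $\tau$ so small that the terms $\mathcal O(\sqrt\tau E+\tau P)$ are at most $\gamma E/2+\sqrt\tau P$. By $|\Psi|=\mathcal O(E)$ and (19), we can also ensure that
$$\tfrac12\tau\gamma^2E-\|n\|^2\le\Lambda\le2E+8\tau^3D.\tag{23}$$
It follows that
$$\Lambda^+\le(1-\gamma\tau^2/4)\Lambda+\mathcal O\bigl(\tau^2(\|n\|^2+\eta\|x^*\|^2)\bigr).$$
Initially, $\Lambda=\mathcal O(\|x^*\|^2+\|n\|^2)$. Iterating and applying (23) and (14) gives (9), with
$$\rho=\max\bigl\{(1-\gamma\tau^2/4)^{1/2},\ e^{-(c_1-c_0)/2}\bigr\}.$$
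With $\tau$ fixed, $R$ is at most a constant multiple of $L$, which gives the stated cost.

For Remark 2, an exact projection gives $\langle b,1_{S^*}-v\rangle\le0$ in place of (20). The same proof then applies with $D=\eta=0$. □

### Proof of Proposition 3

*Step 1: parameters.* Let $\alpha_\delta=(1-\delta)/(1+\delta)$, so that $\alpha_\delta<\alpha(t,c)$. Choose a rational $q\le1/2$ near $1/(ct)$ and a small $\varepsilon\in(0,1/10]$, and set $\bar q=(1+\varepsilon)^2q+\varepsilon$. Then choose a rational $q'\ge c\bar q$ near $1/t$, and a large integer $d$ such that $qd$ and $q'd$ are integers.

Let $\pi_j$ be the fraction of the $q'd$-element subsets of $\mathbb Z_d$ that avoid $j$ given elements. It tends to $(1-q')^j$ as $d\to\infty$. Since $1/(ct)\le1/2\le1-1/t$, the choices can be made so that
$$(1-\varepsilon)\min\{q\pi_{t-1},\pi_t\}\ge\alpha_\delta,\qquad q'\le\tfrac35,\qquad c(1-q')\le1-\bar q.\tag{24}$$
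The last condition follows from $q'\ge c\bar q$ if $c=1$. If $c<1$, it follows once $\bar q\le1/(1+c)$, which we can arrange.

These parameters are now fixed. For a large prime $P$, set
$$\Delta=\Bigl\lfloor\frac{P\ln(1+\varepsilon)}{2d\ln(P+1)}\Bigr\rfloor,\qquad F=\lfloor\Delta/4\rfloor,\qquad k=\Bigl\lceil\frac{4P}{\Delta}\ln\frac t\varepsilon\Bigr\rceil.$$

*Step 2: unpredictable labels with fixed line sums.* Fix $\Delta$ directions in the plane $\mathbb F_P^2$, which give $\Delta P$ lines. Classify the labelings $\ell:\mathbb F_P^2\to\mathbb Z_d$ by how often each label occurs on each line. There are at most $(P+1)^{d\Delta P}\le(1+\varepsilon)^{P^2/2}$ classes. Draw $\ell$ uniformly from a largest class.

We use the density-restoring argument of [21]. Take a maximal set $I$ on which some assignment has probability at least $((1+\varepsilon)/d)^{|I|}$. The size of the class forces $|I|\le P^2/2$. Condition on this assignment, and let $U=\bar I$. By maximality, every assignment $y$ on every $J\subseteq U$ satisfies
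$$\Pr(\ell_J=y)\le\bigl((1+\varepsilon)/d\bigr)^{|J|}.\tag{25}$$
Concatenate $2F$ independent copies of $\ell_U$, and call the result a *word*. It has length $m=2F|U|\le P^3$ and still satisfies (25).

Suppose that $X_h\in[0,s]$ depends only on the $h$-th letter of a word, and let $\bar X_h$ be its mean under a uniform letter. For every $\Gamma>0$,
$$\Pr\Bigl(\sum_hX_h>(1+\varepsilon)^2\sum_h\bar X_h+\Gamma s\Bigr)\le(1+\varepsilon)^{-\Gamma}.\tag{26}$$
To prove this, we may take $s=1$. Expanding the product below and applying (25) gives
$$\mathbb E(1+\varepsilon)^{\sum X_h}\le\mathbb E\prod_h(1+\varepsilon X_h)\le\exp\Bigl(\varepsilon(1+\varepsilon)\sum_h\bar X_h\Bigr).$$
Markov's inequality and $\ln(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$ now give (26).

*Step 3: a spread subspace.* Let $\Pi$ be the orthogonal projector onto the span of the indicators of the $\Delta P$ lines. It equals the sum of the $\Delta$ line-averaging operators minus $\Delta-1$ times the global averaging operator. Its diagonal entries are at least $(\Delta-1)/P$, and its other entries have modulus at most $1/P$. Therefore
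$$\|\Pi y\|^2\ge\frac{\Delta}{2P}\|y\|^2\qquad\text{for every $F$-sparse }y.$$

Extend vectors on $U$ by zero, and define
$$\mathcal L_0=\{(y_1,\dots,y_{2F})\in(\mathbb C^U)^{2F}:\ \Pi y_1=\dots=\Pi y_{2F}\}\subseteq\mathbb C^m.$$
The label counts on each line, restricted to $U$, are the same in all copies. Hence applying any character of $\mathbb Z_d$ to a word, letter by letter, gives a vector in $\mathcal L_0$.

Let $Q$ be the orthogonal projector that applies $\Pi$ to each block and then subtracts the mean of the blocks. It annihilates $\mathcal L_0$. An $F$-sparse $y$ has at most $F$ nonzero blocks, so
$$\|Qy\|^2=\sum_r\|\Pi y_r\|^2-\frac1{2F}\Bigl\|\sum_r\Pi y_r\Bigr\|^2\ge\frac\Delta{4P}\|y\|^2.$$
For $y\in\mathcal L_0$ and $|J|\le F$, we have $\|y_J\|^2=\langle y,y_J-Qy_J\rangle$. By Cauchy–Schwarz, $\|y_J\|^2\le(1-\frac\Delta{4P})\|y\|^2$.

Call $\mathcal B=I_1\times\dots\times I_k\subseteq\{1,\dots,m\}^k$ a *box* if every $I_j$ has $F$ elements. Operator norms multiply under tensor products, so every box satisfies
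$$\|y_{\mathcal B}\|^2\le\Bigl(1-\frac\Delta{4P}\Bigr)^k\|y\|^2\le\frac\varepsilon t\|y\|^2\qquad(y\in\mathcal L_0^{\otimes k}).\tag{27}$$

*Step 4: the instance.* The $N$ coordinates are the triples $(i,Y,Z)$, where $i\in\{1,\dots,m\}^k$, and $Y,Z\subseteq\mathbb Z_d$ have sizes $qd$ and $q'd$. We identify a set of indices $i$ with the set of all triples that contain them.

Draw independent words $\ell^1,\dots,\ell^k$, and set
$$\ell(i)=\ell^1_{i_1}+\dots+\ell^k_{i_k},\qquad S^*=\{(i,Y,Z):\ell(i)\in Y\},\qquad x^*=1_{S^*}.$$
For each box $\mathcal B$ and each $r\in\mathbb Z_d$, define the *decoy*
$$V(\mathcal B,r)=\{(i,Y,Z):i\in\mathcal B\text{ or }r\in Z\}.$$
The model $\mathcal M$ consists of $S^*$, the decoys, and their subsets.

The oracle returns a heaviest decoy, chosen by a fixed tie rule, whenever that decoy satisfies (3) and (10). Otherwise it returns $S^*$, which is then an exact maximizer.

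Let $\mathcal L$ be the real span of all possible values of $x^*-q\mathbf 1$. Let the rows of $A/\sqrt{1+\delta}$ be an orthonormal basis of $\mathcal L^\perp$. Then $A$ and $u=Ax^*=qA\mathbf 1$ are deterministic.

*Step 5: the RIP.* Fix $y\in\mathcal L$. It does not depend on $Z$. For fixed $(Y,Z)$, it lies in $\mathcal L_0^{\otimes k}$ as a function of $i$, by the character expansion of $1_Y$. Thus (27) applies to $y$.

For fixed $i$, the vector $y$ has the form $Y\mapsto\sum_{r\in Y}b_r$ with $\sum_rb_r=0$. We claim that at least a fraction $q$ of its energy lies on $\{Y:\ell(i)\notin Y\}$.

Split this function into a multiple of $1_{\{\ell(i)\in Y\}}-q$ and a function of the same form with $b_{\ell(i)}=0$. The second part has mean zero on each of the events $\ell(i)\in Y$ and $\ell(i)\notin Y$, so the two parts are orthogonal on each event. For the first part, the fraction is exactly $q$. For the second, we use that a uniform $j$-element subset of a $d$-element set satisfies
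$$\mathbb E\Bigl(\sum_{r\in Y}b_r\Bigr)^2=\frac{j(d-j)}{d(d-1)}\|b\|^2.$$
Applying this with $j=qd$ to $\mathbb Z_d$ and to $\mathbb Z_d\setminus\{\ell(i)\}$ gives the fraction $(d-1-qd)/(d-2)\ge1/2\ge q$. This proves the claim.

Let $T$ be a union of $t$ model sets. It is contained in the union of $S^*$ and $t-1$ decoys, or in the union of $t$ decoys. By (27), the boxes of these decoys carry at most a fraction $\varepsilon$ of the energy of $y$. At every other index $i$, the fraction of energy outside $T$ is at least $q\pi_{t-1}$ in the first case and $\pi_t$ in the second.

By (24), $\|y_T\|^2\le(1-\alpha_\delta)\|y\|^2$ for all $y\in\mathcal L$. Hence, for $x$ supported on $T$, the projection of $x$ onto $\mathcal L$ has squared norm at most $(1-\alpha_\delta)\|x\|^2$. This gives
$$(1-\delta)\|x\|^2\le\|Ax\|^2\le(1+\delta)\|x\|^2.$$

*Step 6: a fixed query almost never reveals $S^*$.* Fix $w\ge0$, and let $\mathcal B_0=\{1,\dots,m\}^k$. For $j=1,\dots,k$, slice $\mathcal B_{j-1}$ according to the value of $i_j$. Let $\mathcal B_j$ be the union of the $F$ heaviest slices, and let $s_j$ be the smallest weight among them. Then $\mathcal B=\mathcal B_k$ is a box that depends only on $w$. Put $\Gamma=\varepsilon F/(4k)$.

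Condition on all words except $\ell^j$. The weight of $S^*$ within a slice then depends on a single letter. Its mean under a uniform letter is $q$ times the weight of the slice. By (26), except with probability $(1+\varepsilon)^{-\Gamma}$,
$$w\bigl(S^*\cap(\mathcal B_{j-1}\setminus\mathcal B_j)\bigr)\le(1+\varepsilon)^2q\,w(\mathcal B_{j-1}\setminus\mathcal B_j)+\Gamma s_j.\tag{28}$$

Let $s=\max_js_j$. If $s>0$, take a stage that attains this maximum. Apply (26) to the *fractions* of weight that $S^*$ captures in the $F$ slices kept at that stage. With the same failure probability, these fractions sum to at most $(1+\varepsilon)^2qF+\Gamma\le3F/4$. Therefore $w(\bar S^*)\ge Fs/4$, that is, $k\Gamma s\le\varepsilon w(\bar S^*)$. This inequality is trivial if $s=0$.

Sum (28) over $j$, and use $w(\bar S^*)\le w(\bar{\mathcal B})+w(\mathcal B\setminus S^*)$. Except with probability $(k+1)(1+\varepsilon)^{-\Gamma}$, we obtain
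$$w(S^*\setminus\mathcal B)\le\bar q\,w(\bar{\mathcal B})+\varepsilon\,w(\mathcal B\setminus S^*).$$
On this event,
$$w(S^*)\le w(\mathcal B)+\bar q\,w(\bar{\mathcal B}),\qquad w(\bar S^*)\ge(1-\bar q)\,w(\bar{\mathcal B}).$$
Averaging $w(V(\mathcal B,r))$ over $r$ shows that a heaviest decoy $V$ satisfies
$$w(V)\ge w(\mathcal B)+q'w(\bar{\mathcal B}),\qquad w(\bar V)\le(1-q')\,w(\bar{\mathcal B}).$$
By $q'\ge c\bar q$ and (24), it follows that
$$w(V)\ge c\,w(S^*),\qquad w(\bar V)\le c^{-1}w(\bar S^*).\tag{29}$$
Thus $V$ satisfies (3) and (10), and the oracle returns it.

*Step 7: adaptive methods.* Fix the random choices of a method that makes at most $e^{\sqrt P}$ calls. Run it with an oracle that always returns the heaviest decoy. Its queries and its output $\hat x$ are then independent of the words.

We have $k=\mathcal O(\ln P)$ and $\Gamma=\Omega(P/\ln^2P)$. By a union bound, with probability $1-o(1)$, (29) holds for all these queries and also for $w=\hat x^2$. On this event, the run with the true oracle is identical.

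Every decoy $V$ satisfies
$$\|x^*_{\bar V}\|^2=(1-q')\bigl(1-(F/m)^k\bigr)\|x^*\|^2\ge\tfrac14\|x^*\|^2.$$
Taking the heaviest decoy for $w=\hat x^2$ and using (29), we get
$$\tfrac12\|x^*\|\le\|\hat x-x^*\|+\|\hat x_{\bar V}\|\le\|\hat x-x^*\|+c^{-1/2}\|\hat x_{\bar S^*}\|\le2c^{-1/2}\|\hat x-x^*\|.$$
This is the claimed error bound. Finally, $\ln N=\mathcal O(k\ln m)=\mathcal O(\ln^2P)$, so $\sqrt P\ge\exp(a\sqrt{\ln N})$ for some constant $a>0$. □
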